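\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\W}{\mathbf W}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{\textbf{Lower bounds for Riemannian thresholding methods in row-sparse
and low-rank matrix recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
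\noindent
We study the recovery of $M\times N$ matrices with $s$ nonzero rows and fixed
rank $k\ge2$ from $m$ Gaussian measurements, where $M$ is at least a fixed power
of $sN$. We construct matrices with condition number of order $N^{1/4}$ on which
Riemannian iterative hard thresholding stalls for $M^{\Omega(1)}$ iterations
whenever $\log M\le m\le csN$. The same holds for a large class of variants.
Since $sN$ is the number of unknowns without any rank constraint, the tangent
space projection can cancel the benefit of low rank. Without this projection,
$O(s^{3/2}\sqrt{\log M})$ measurements suffice when $N=s\ge\log M$. We also
consider arbitrary methods that receive one full gradient and then multiply the
measurement matrices with $q$ vectors. For $m\ge s\log M$ and condition number
of order $\sqrt N$, they require $m(q+k)\gtrsim sN\log M$. No complexity
assumptions are used.
\end{abstract}

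\section{Introduction}

A matrix that is both row-sparse and of low rank is determined by far fewer
linear measurements than a matrix with only one of these properties. How much of
this saving is realized by the algorithms used in practice is much less clear.
This paper addresses the question for methods from Riemannian optimization.

Let $\cM_{k,s}$ be the set of real $M\times N$ matrices with rank at most $k$
and at most $s$ nonzero rows. The task is to find $X^*\in\cM_{k,s}$ from
\[
y=\A(X^*),\qquad \A(X)=(\langle A_p,X\rangle_F)_{p=1}^m .
\]
Throughout, the $A_p$ have independent $\mathcal N(0,1/m)$ entries. The operator
$\A$ then has a restricted isometry property (RIP) on $\cM_{k,s}$ once $m$ is a
large multiple of
\[
d=k(s+N)+s\log M .
\]
If the rank constraint is ignored, $O(sN+s\log M)$ measurements suffice.

Oymak et al.~\cite{Oymak} showed that combinations of the usual convex penalties
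do not improve on the order achieved by the better of the two structures.
Nonconvex methods do, at least locally. With $m$ close to $d$, local convergence
is known for sparse power factorization~\cite{Lee} and for iteratively
reweighted least squares~\cite{KM}. A tractable initialization at this sampling
rate is given in~\cite{Lee} for signals with a few dominant rows. The obstacles
for general signals are discussed in~\cite{Foucart}.

Our starting point is the work of Eisenmann, Krahmer, Pfeffer and
Uschmajew~\cite{EKPU}. They consider iterative hard thresholding (IHT) with
successive truncation of rows and rank. They then introduce a Riemannian version
(RIHT), in which the gradient is first projected onto the tangent space of the
rank-$k$ manifold. They prove the same local rate for both methods and observe
similar success rates. Their experiments with $N=s$ and adaptive stepsizes
suggest that $O(s+N)$ measurements are enough for fixed rank. Global guarantees
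are left open. We are not aware of an earlier lower bound for these iterations
beyond the information-theoretic one.

\subsubsection*{Contribution and outline}

We show that the local theory of RIHT has no global counterpart with a
near-minimal number of measurements and a comparable rate. In the worst case,
RIHT needs polynomially more measurements than IHT. For a matrix of rank $k$ we
use the condition number $\kappa=\|X^*\|_F/\sigma_k(X^*)$. In this overview $k$
is fixed. The algorithms and the hard instances are described in
section~\ref{sec:review}.

The main result is Theorem~\ref{thm:main} in section~\ref{sec:threshold}. It
gives matrices with any prescribed admissible $\kappa$ for which, if
\begin{equation}\label{eq:intro}
\log M\le m\le c\,s\min\bigl\{\kappa^2\sqrt{N\log M},\,N\bigr\},
\end{equation}
the error of RIHT stays at least $\sigma_k(X^*)$ for $M^{\Omega(1)}$ iterations
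with high probability. For constant stepsizes or exact line search we need
$s\le M^{1/2-\beta}$ with some $\beta>0$. For $M\ge(sN)^6$ we also cover the
Armijo rule and the reversed order of truncations. For $k\ge2$ and
$\kappa\ge N^{1/4}$ the upper limit in~\eqref{eq:intro} is $csN$. The theorem
holds for a whole class of methods, defined by how new rows are selected.

One may hope to escape this bound by accumulating information over the
iterations, as conjugate gradient methods do. In section~\ref{sec:query} we
therefore admit any method that is given $y$ and $\A^*(y)$ and then multiplies
the $A_p$ with $q$ adaptively chosen vectors. Evaluating $\A$ on an entire
tangent space takes $2k$ vectors. For $k\ge2$, $M\ge(sN)^6$, $m\ge s\log M$ and
$\kappa\asymp\sqrt N$, Theorem~\ref{thm:query} shows that recovery requires
\begin{equation}\label{eq:intro2}
m\,(q+k)\ge c\,sN\log M .
\end{equation}

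Section~\ref{sec:upper} supplies upper bounds for comparison. Suppose that
$\log M\le N\le s\log M$. Then IHT converges globally with
$O(s\sqrt{N\log M})$ measurements, whatever the value of $\kappa$. Hence the
additional cost in~\eqref{eq:intro} is caused by the tangent space projection
and not by computational hardness. RIHT converges with
$O(\kappa^2s\sqrt{N\log M})$ measurements, so~\eqref{eq:intro} is sharp up to
constants for $\kappa^4\le N/\log M$. The bound~\eqref{eq:intro2} is sharp up to
logarithmic factors for $Cd\le m\le sN\log M$.

The lower bounds concern large $M$ and a bounded number of iterations. They do
not contradict the data in~\cite{EKPU}, where the experiment with $N=s$ uses
$M=1000$ and $s\le15$. We make no claim about rank-one measurements.

\section{Review of the methods and hard instances}\label{sec:review}

The letters $c,C$ denote positive constants, which are absolute unless stated
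otherwise. We write $X_J$ for the matrix $X$ with all rows outside $J$ set to
zero. If $x_i\in\R^N$ is the $i$-th row of $X$, then
\[
\A(X)=m^{-1/2}\sum_{i=1}^M G_ix_i
\]
with independent standard Gaussian matrices $G_i\in\R^{m\times N}$. The $i$-th
row of $\A^*(r)$ is $m^{-1/2}G_i^\top r$.

\subsection{Thresholding methods}

Let $\mathbf H_s$ keep the $s$ rows of largest norm, with ties always resolved
in favor of the smaller index. Let $\mathbf T_k(Y)=YVV^\top$, where $V$ contains
$k$ leading eigenvectors of $Y^\top Y$, selected as a function of $Y^\top Y$.
The cost $f(X)=\frac12\|\A(X)-y\|^2$ has gradient $Z_\ell=\A^*(\A(X_\ell)-y)$ at
$X_\ell$. Algorithms 1 and 2 of~\cite{EKPU} are
\begin{align*}
X_{\ell+1}&=(\mathbf T_k\circ\mathbf H_s)(X_\ell-\alpha_\ell Z_\ell),
\tag{IHT}\\
X_{\ell+1}&=(\mathbf T_k\circ\mathbf H_s)(X_\ell-\alpha_\ell\mathbf P_\ell Z_\ell),
\tag{RIHT}
\end{align*}
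both with $X_1=(\mathbf T_k\circ\mathbf H_s)(\alpha_0\A^*(y))$. Here
\begin{equation}\label{eq:tangent}
\mathbf P_\ell Z=U_\ell U_\ell^\top Z(I-V_\ell V_\ell^\top)+ZV_\ell V_\ell^\top,
\end{equation}
and $U_\ell,V_\ell$ are the factors of a compact SVD of $X_\ell$. The Armijo
rule for RIHT compares the decrease of $f$ with a multiple of
$\alpha\|\mathbf P_\ell Z_\ell\|_F^2$.

The Riemannian proximal gradient method, Algorithm 3 of~\cite{EKPU}, starts with
a guess $s_0$ in place of $s$. It runs the line search on
$\mathbf T_k(X_\ell-\alpha\mathbf P_\ell Z_\ell)$ and then soft thresholds the
rows, at a level determined by the $k$-th largest row norm.

\subsection{Matrices with a weak component}

Assume $1\le k\le\min(s,N)/2$, and put $h=s-k+1\ge s/2$ and $N'=N-k+1\ge N/2$.
For a set $S\subseteq\{k,\dots,M\}$ of size $h$ consider
\begin{equation}\label{eq:instance}
X^*=aX'+uv^\top,\qquad X'=\frac1{\sqrt{k-1}}\sum_{j<k}e_je_j^\top,\qquad
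u=\frac1{\sqrt h}\sum_{i\in S}e_i .
\end{equation}
The vector $v$ is uniform on the unit sphere of
$\operatorname{span}(e_k,\dots,e_N)$ and independent of $\A$, and
$a\ge\sqrt{k-1}$. For $k=1$ we set $X'=0$ and $a=0$. Then $X^*$ has rank $k$ and
exactly $s$ nonzero rows, as the local theory in~\cite{EKPU} requires. Moreover,
\[
\sigma_k(X^*)=1,\qquad \kappa=\|X^*\|_F=\sqrt{a^2+1}.
\]
The data are
\[
\sqrt m\,y=az'+z,\qquad z'=\sqrt m\,\A(X'),\qquad z=\sqrt m\,\A(uv^\top).
\]
The vector $z$ is standard Gaussian and independent of $v$ and of all $G_i$ with
$i\notin S$.

For $x\in\R^N$, an orthogonal projector $P$ of rank at most $j$, and
$0\le t<N'/2$, we have
\begin{equation}\label{eq:sphere}
\E e^{\langle x,v\rangle}\le e^{\|x\|^2/(2N')},\qquad
\E e^{t\|Pv\|^2}\le(1-2t/N')^{-j/2}.
\end{equation}
The first inequality is the usual subgaussian bound for the sphere. For the
second, write $v=g/\|g\|$ with $g$ standard Gaussian on the subspace, and apply
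Jensen's inequality to $\|Pv\|^2=\E[\|Pg\|^2/N'\mid v]$.

The difficulty of~\eqref{eq:instance} is easy to describe. At the start, the
strong component $aX'$ hides the rows in $S$. Afterwards, RIHT sees a new row
only through its product with $V_\ell$, which retains about a fraction $1/N$ of
its energy as long as $v$ is unknown. But $v$ can only be learned from the rows
in $S$.

\section{A lower bound for tangential thresholding}\label{sec:threshold}

\subsection{A class of methods}

\begin{definition}\label{def:method}
A \emph{tangential thresholding method} with $T$ steps and width $L$ receives
$y$. It successively \emph{opens} rows, and receives $G_i$ when row $i$ is
opened.
\begin{itemize}
\item In step $0$ it opens the $L$ rows of largest norm in $\A^*(y)$.
\item In step $\ell=1,\dots,T-1$ it chooses nonzero $r_\ell\in\R^m$ and
$V_\ell\in\R^{N\times k}$. It opens the $L$ unopened rows of largest norm in
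$\A^*(r_\ell)V_\ell$.
\end{itemize}
Its choices are arbitrary measurable functions of what it has received and of an
independent random seed. Its iterates are supported in the opened rows. The
method has \emph{Gram access} if it also receives
$\Sigma=\sum_{i=1}^M\vect(G_i)\vect(G_i)^\top$ at the start.
\end{definition}

Gram access accounts for quantities that involve all rows, such as the norm of
the Riemannian gradient.

\begin{proposition}\label{prop:member}
\begin{enumerate}
\item[(i)] RIHT is a tangential thresholding method of width $s$, with one step
per iteration, if $\alpha_\ell$ depends only on the previous iterates, the trial
points $X_{\ell+1}(\alpha)$, $\alpha\in\R$, and their costs.
\item[(ii)] With Gram access, this also holds for the Armijo rule. It holds for
the order $\mathbf H_s\circ\mathbf T_k$ if every trial stepsize counts as a
step. The proximal gradient method is covered with Gram access and width
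$L\ge\max(s_0,k)$, as long as its iterates have at most $L$ nonzero rows.
\end{enumerate}
\end{proposition}

\begin{proof}
Step $0$ determines $X_1$ for every $\alpha_0$. Suppose that $X_\ell$ is known
and supported in opened rows. Then $r_\ell=\A(X_\ell)-y$ is known, and so are
the opened rows of $Z=\A^*(r_\ell)$. Since $U_\ell$ is supported in opened rows,
\eqref{eq:tangent} shows that $X_\ell-\alpha\mathbf P_\ell Z$ is known on the
opened rows and equals $-\alpha ZV_\ell V_\ell^\top$ on the others. For every
$\alpha$, the new nonzero rows kept by $\mathbf H_s$ are therefore among the $s$
largest unopened rows of $ZV_\ell$. Opening these determines all trial points
and their costs. If $r_\ell$ or $V_\ell$ vanishes, no new row is needed and any
step will do. This proves (i).

For (ii), call $Y$ \emph{accessible} if it is known on the opened rows and
equals $ZB$ on the others, for a known $B\in\R^{N\times N}$. Both
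\[
Z^\top Z=\frac1m\sum_iG_i^\top r_\ell r_\ell^\top G_i\qquad\text{and}\qquad
\A(ZB)=\frac1m\sum_iG_iB^\top G_i^\top r_\ell
\]
are linear functions of $\Sigma$. After correcting for the opened rows, we
obtain $Y^\top Y$ and $\A(Y)$ for every accessible $Y$. So $\|Y\|_F$ and $f(Y)$
are known, and $\mathbf T_k(Y)$ is accessible with a factor $B$ of rank at most
$k$. The row norms of $ZB$ are then those of $ZV$, where $V\in\R^{N\times k}$
satisfies $VV^\top=BB^\top$. Hence one step finds the $L$ largest rows of
$\mathbf T_k(Y)$. Since $Z$, $\mathbf P_\ell Z$ and
$X_\ell-\alpha\mathbf P_\ell Z$ are accessible, all assertions follow.
\end{proof}

\subsection{Failure to find the weak rows}

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1)$ there is $c=c(\beta)\in(0,1)$ with the following
property. Let $X^*$ be as in~\eqref{eq:instance}, with fixed $S$ and $a$, and
let
\begin{equation}\label{eq:m}
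\log M\le m\le c\,s\min\Bigl\{\kappa^2\sqrt{N\log M},\ N,\ N\sqrt{(\log M)/k}\Bigr\}.
\end{equation}
Consider a tangential thresholding method with $T$ steps and width $L$, where
\[
sLT^2\le M^{1-\beta}\ \text{ without Gram access},\qquad
(smN)^2LT^3\le M^{1-\beta}\ \text{ with Gram access}.
\]
Then with probability $1-o(1)$ the method opens no row in $S$. In particular,
all its iterates satisfy $\|X_\ell-X^*\|_F\ge\sigma_k(X^*)$. The term $o(1)$
tends to zero as $M\to\infty$ for fixed $\beta$, uniformly in everything else.
\end{theorem}

We first compare a single weak row with pure noise.

\begin{lemma}\label{lem:row}
Let $g\sim\mathcal N(0,I_N)$ be independent of $v$, and let $P$ be an orthogonal
projector. Let $\lambda\in\R$, let $\nu\ge2$ be an integer, and put
$t=\nu^2\lambda^2/2$. For every Borel set $\mathcal B$,
\[
\PP\bigl(P(\lambda v+g)\in\mathcal B\bigr)\le D\;\PP(Pg\in\mathcal B)^{1-1/\nu}
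\]
with $D=\exp(t^2/N)$. If $P$ has rank at most $k$ and $t\le N/4$, one may take
$D=\exp(4kt^2/N^2)$.
\end{lemma}

\begin{proof}
The density of $P(\lambda v+g)$ relative to the law of $Pg$ is
\[
\Lambda(x)=\E_v\exp\bigl(\lambda\langle Pv,x\rangle-\lambda^2\|Pv\|^2/2\bigr).
\]
Let $v_1,\dots,v_\nu$ be independent copies of $v$. Gaussian integration,
H\"older's inequality and~\eqref{eq:sphere} give
\[
\E\Lambda(Pg)^\nu=\E e^{\lambda^2\sum_{i<j}\langle Pv_i,v_j\rangle}
\le\E e^{\binom\nu2\lambda^2\langle Pv_1,v_2\rangle}
\le\E e^{t^2\|Pv_1\|^2/(2N')}.
\]
This is at most $\exp(t^2/N)$. In the second case, \eqref{eq:sphere} bounds it
by $(1-t^2/N'^2)^{-k/2}\le\exp(4kt^2/N^2)$. Another application of H\"older's
inequality, with $D^{1/\nu}\le D$, finishes the proof.
\end{proof}

The proof of the theorem uses an auxiliary run that is independent of part of
the data. This device is familiar from leave-one-out convergence
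proofs~\cite{Ma}. Here we show that the two runs coincide exactly, so no
stability of the iteration is needed. To this end we set aside random zero rows
of $X^*$. The method is unlikely to open any of them, yet in every step one of
them outranks all weak rows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We assume throughout that $M$ is large, and begin without Gram access.

\emph{Step 1: the reduced run.}
Let $K$ be a uniformly random set of $\lceil sTM^{\beta/4}\rceil$ zero rows of
$X^*$, independent of everything else. There are at least $M/2$ zero rows. The
actual run does not depend on $K$, so it opens a row of $K$ with probability at
most $2|K|LT/M\le4M^{-3\beta/4}$.

The \emph{reduced run} is the same method with the same $y$ and seed, except
that the rows in $S\cup K$ are skipped whenever rows are opened. Let
$(r_\ell,V_\ell)$ be its choices, with $r_0=y$ and $V_0=I_N$, and rescale so
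that $\|r_\ell\|=1$. Consider the event
\[
\mathcal E:\qquad
\max_{i\in S}\|V_\ell^\top G_i^\top r_\ell\|<\max_{i\in K}\|V_\ell^\top G_i^\top r_\ell\|
\quad\text{for all }0\le\ell<T.
\]
The two runs agree until the actual run first opens a row in $S\cup K$. On
$\mathcal E$ it opens a row of $K$ in that step. It therefore suffices to prove
$\PP(\mathcal E)=1-o(1)$.

\emph{Step 2: the probability of $\mathcal E$.}
Condition on the $\sigma$-algebra $\mathcal F$ generated by $K$, $z$, the seed,
and the $G_i$ with $i\notin S\cup K$. This fixes the reduced run and leaves $v$
uniform. For each $\ell$, the vectors $G_i^\top r_\ell$, $i\in K$, are
independent and standard Gaussian. For $i\in S$, and given also $v$,
\[
G_i^\top r_\ell\sim\mathcal N\bigl(\lambda_\ell v,\ I-vv^\top/h\bigr),\qquad
\lambda_\ell=\langle z,r_\ell\rangle/\sqrt h .
\]

We bound the $\lambda_\ell$. Since $m\ge\log M$, we have $\|z\|^2\le2m$ and
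$\|y\|^2\le2\kappa^2$ with probability $1-o(1)$. The Gaussian vector
$z-\kappa^{-2}\sqrt m\,y$ is independent of $y$ and has covariance at most $I$.
Its inner product with $r_0$ is thus at most $(\log M)^{1/8}$ in modulus, with
probability $1-o(1)$. These events belong to $\mathcal F$, and on
them~\eqref{eq:m} gives
\begin{align*}
\lambda_0^2&\le\frac{8m}{s\kappa^2}+4(\log M)^{1/4}\le9c\sqrt{N\log M},\\
\lambda_\ell^2&\le\frac{4m}s\le4cN\min\bigl\{1,\sqrt{(\log M)/k}\bigr\}
\qquad(\ell\ge1).
\end{align*}
Set $\nu=\lceil32/\beta\rceil$. For small $c=c(\beta)$, Lemma~\ref{lem:row}
applies with $D\le M^{\beta/32}$ to $\lambda_\ell$ and the projector onto the
range of $V_\ell$. We use its first case for $\ell=0$ and its second case for
$\ell\ge1$.

Let $\pi=M^{\beta/8}/|K|\in[1/M,1)$, and define $\tau_\ell$ by
$\PP_g(\|V_\ell^\top g\|\ge\tau_\ell)=\pi$. The maximum over $K$ is below
$\tau_\ell$ with probability $(1-\pi)^{|K|}\le\exp(-M^{\beta/8})$.

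Now let $i\in S$ and let $\xi\sim\mathcal N(0,1/h)$ be independent. Both vectors
$G_i^\top r_\ell\pm\xi v$ have the law of $\lambda_\ell v+g$, and their average
is $G_i^\top r_\ell$. By convexity of the norm and Lemma~\ref{lem:row},
\[
\PP\bigl(\|V_\ell^\top G_i^\top r_\ell\|\ge\tau_\ell\mid\mathcal F\bigr)
\le2M^{\beta/32}\pi^{1-1/\nu}\le2M^{\beta/16}\pi\le\frac{2M^{-\beta/16}}{sT}.
\]
A union bound over $i\in S$ and $\ell<T$ shows that $\PP(\mathcal E)=1-o(1)$.

\emph{Step 3: Gram access.}
The matrix $\Sigma$ depends on the rows in $S\cup K$. We hide this dependence in
the fluctuations of further zero rows. Put $n=mN$, and let $K'$ be a uniformly
random set of zero rows, disjoint from $K$, of size
\[
n'=\lceil(|K|n)^2M^{\beta/4}\rceil\le5(sTmN)^2M^{3\beta/4}.
\]
As $n'LT\le5M^{1-\beta/4}$, the actual run avoids $K\cup K'$ with probability
$1-o(1)$. The reduced run now skips $S\cup K\cup K'$. Write $\mathcal E(\Sigma)$
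for the event $\mathcal E$ when this run is given $\Sigma$. As in Step 1, it
suffices to show that $\mathcal E(\Sigma)$ has probability $1-o(1)$.

Let $B=\sum_{i\in S\cup K}\vect(G_i)\vect(G_i)^\top$. After adding $K'$ to
$\mathcal F$, the matrix $\Sigma-B$ is $\mathcal F$-measurable. Hence Step 2
shows that $\mathcal E(\Sigma-B)$ has probability $1-o(1)$. Here the method is
extended arbitrarily to inputs on which it was not defined.

Condition on $K$, $K'$, $v$, the seed, and all $G_i$ with $i\notin K'$. The only
remaining randomness in either event is the Wishart matrix
$\Omega=\sum_{i\in K'}\vect(G_i)\vect(G_i)^\top$. The two conditional
probabilities differ by at most the total variation distance between $\Omega$
and $\Omega+B$.

The density $\phi$ of $\Omega$ is proportional to
$(\det\Omega)^{(n'-n-1)/2}e^{-\tr\Omega/2}$ on the positive definite cone, and
its extension by zero is continuously differentiable. For a unit vector $x$, the
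variable $1/(x^\top\Omega^{-1}x)$ is $\chi^2$ with $n'-n+1$ degrees of freedom;
see~\cite[Section~3.2]{Muirhead}. Therefore $(n'-n-1)x^\top\Omega^{-1}x$ has
mean $1$ and variance $2/(n'-n-3)$. By diagonalizing $B$, we bound the total
variation distance by
\[
\frac12\int|\partial_B\phi|
=\frac14\,\E\bigl|\tr\bigl(((n'-n-1)\Omega^{-1}-I)B\bigr)\bigr|
\le\frac{\tr B}4\sqrt{\frac2{n'-n-3}} .
\]
Since $\E\tr B\le2|K|n$, this has expectation $O(M^{-\beta/8})$.

Finally, a matrix that vanishes on the rows in $S$ has distance at least
$\|uv^\top\|_F=\sigma_k(X^*)$ from $X^*$.
\end{proof}

\begin{corollary}\label{cor:riht}
Fix $k\ge2$ and let $X^*$ be as in~\eqref{eq:instance} with $\kappa\ge N^{1/4}$.
If $\log M\le m\le csN$, then with probability $1-o(1)$ the iterates of RIHT
satisfy $\|X_\ell-X^*\|_F\ge\sigma_k(X^*)$
\begin{enumerate}
\item[(i)] for all $\ell\le M^{\beta/2}$, if $s\le M^{1/2-\beta}$,
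$c=c(\beta)$, and the stepsizes are constant or chosen by exact line search;
\item[(ii)] for all $\ell\le M^{1/20}$, if $M\ge(sN)^6$ and the stepsizes are
chosen by the Armijo rule with any parameters.
\end{enumerate}
\end{corollary}

\begin{proof}
For large $M$ the minimum in~\eqref{eq:m} equals $N$. Apply
Proposition~\ref{prop:member} and Theorem~\ref{thm:main} with $L=s$. In case (i)
we have $s^2T^2\le M^{1-\beta}$. In case (ii) we have
$(smN)^2sT^3\le s^5N^4T^3\le M^{59/60}$.
\end{proof}

By averaging over $v$, each method also fails with probability $1-o(1)$ on some
deterministic matrix of the form~\eqref{eq:instance}, which does not depend
on~$\A$.

\begin{remark}
Rank-one sparse power factorization for row-sparse matrices, with the
thresholding initialization of~\cite{Lee}, also fits
Definition~\ref{def:method}. Each inner iteration of hard thresholding pursuit
selects new rows by the entries of $\A^*(r)w$, where $w$ is the current right
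factor, and counts as one step. It is suggested in~\cite{Lee} that the
assumption of dominant rows may be an artifact of the proofs. For real
measurements and $s\le M^{1/2-\beta}$, Theorem~\ref{thm:main} with $k=1$ shows
that it cannot simply be dropped. If $\log M\le m\le cs\sqrt{N\log M}$, no
correct row of a flat signal is found in $M^{\beta/2}$ steps.
\end{remark}

\section{Measurements versus tangent space evaluations}\label{sec:query}

A tangential thresholding method forgets the scores of the rows that it does not
open. We now remove this restriction, and allow dense iterates as well.

\begin{definition}
A \emph{query method} receives $y$ and $\A^*(y)$, and then makes $q$ adaptive,
possibly randomized queries. A right query $w\in\R^N$ returns $(A_pw)_{p\le m}$.
A left query $x\in\R^M$ returns $(x^\top A_p)_{p\le m}$. The output is a matrix
$\hat X$ of rank at most $k$. There is no limit on computation.
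\end{definition}

Querying the columns of $U_\ell$ and $V_\ell$ reveals $\A$ on the tangent space
at $X_\ell$. This gives the Riemannian gradient, and also conjugate gradient and
Gauss--Newton directions. For a tangent vector $\xi$, the row space of
$X_\ell+\alpha\xi$ lies in the span of $V_\ell$ and $\xi^\top U_\ell$. Neither
truncation nor soft thresholding enlarges it. Hence $3k$ queries suffice for one
iteration of any of these methods, including line search.

We use~\eqref{eq:instance} with random $a$ and $S$. Fix $h$ disjoint blocks in
$\{k,\dots,M\}$, each of size $\lfloor(M-k+1)/h\rfloor$. Let $S$ contain one
uniformly random index from each block, and let $a$ be uniform in
$[\sqrt N,2\sqrt N]$. All these choices are independent, and
$\kappa\le3\sqrt N$.

\begin{theorem}\label{thm:query}
There is an absolute constant $c>0$ such that the following holds. Let
$2\le k\le\min(s,N)/2$, $M\ge(sN)^6$ and $m\ge s\log M$. If
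\[
m\,(q+k)\le c\,sN\log M,
\]
then on the above instance every query method satisfies
$\|\hat X-X^*\|_F\ge\sigma_k(X^*)/2$ with probability at least $0.9$.
\end{theorem}

For example, let $k$ be fixed, $N\le s\log M$ and $m\asymp d$. Then $\Omega(N)$
queries are necessary, while $N$ right queries already reveal the whole
operator.

The proof uses truncated moments of likelihood ratios, a technique developed by
Simchowitz, El Alaoui and Recht~\cite{SER} for matrix--vector queries in
principal component analysis. In their setting, the overlap of the queries with
the signal may grow geometrically. We keep it small by treating $v$ and each
index in $S$ separately. We also have to deal with noiseless data and with the
full matrix $\A^*(y)$. Lower bounds for the different model in which the
measurements themselves are chosen adaptively can be found in~\cite{KW}.

\begin{proof}
Append $k$ right queries that span the row space of $\hat X$, and put
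\[
\bar q=q+k,\qquad \rho=\frac{s\log M}{480\,m}\le\frac1{480}.
\]
The hypothesis says that $\rho N\ge\bar q/(480c)$. In particular, $N$, $M$ and
$m$ are as large as we wish when $c$ is small. Let $\mathcal U_t$ and
$\mathcal V_t$ be the spans of the left and right queries among the first $t$
queries. Since
\[
\|\hat X-X^*\|_F^2\ge\|X^*(I-P_{\mathcal V_{\bar q}})\|_F^2
\ge1-\|P_{\mathcal V_{\bar q}}v\|^2,
\]
it suffices to show that $\|P_{\mathcal V_{\bar q}}v\|^2\le\rho$ with
probability at least $0.9$.

\emph{Step 1: reduction to restrictions of one Gaussian operator.}
Reveal $G_1,\dots,G_{k-1}$, and hence $z'$. From now on, all matrices and left
queries are restricted to the rows $k,\dots,M$. Write $z=z_0e+z_\perp$ with
$e=z'/\|z'\|$ and $z_\perp\perp e$. We replace $\sqrt m\,y$ by $az'+z_\perp$.
Given $(\A,S,v)$, this amounts to shifting the uniform variable $a$ by
$z_0/\|z'\|$. So the law of $(\A,S,v,y)$ changes by $O((mN)^{-1/2})$ in total
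variation. We work in the modified model and reveal $a$ as well.

Split $\sqrt m\,\A$ into its component along $e$ and the rest. The former is
given by a standard Gaussian matrix $\Gamma$. The latter is a standard Gaussian
operator $\G$ with values in $e^\perp\cong\R^n$, $n=m-1$, and
$z_\perp=\G(uv^\top)$. The matrix $\A^*(y)$ is a known multiple of
\[
\sin\psi\;\G^*(\hat z)+\cos\psi\;\Gamma,\qquad
\hat z=\frac{z_\perp}{\|z_\perp\|},\qquad
\tan\psi=\frac{\|z_\perp\|}{a\|z'\|}.
\]
As $\Gamma$ is independent of all other variables, we may generate it as
$\G'^*(\hat z)$ with an independent copy $\G'$ of $\G$. Define
$\bar\G(Y,Y')=\G(Y)+\G'(Y')$ and $\Theta=(uv^\top,0)$, so that
$\bar\G\Theta=z_\perp$. Let $\mathcal L_t$ be the span of all $xw^\top$ with
$x\in\mathcal U_t$ or $w\in\mathcal V_t$, and set
\begin{align*}
\mathcal H_0&=\{(\sin\psi\,Y,\cos\psi\,Y): Y\text{ arbitrary}\},\\
\mathcal H_t&=\{(\cos\psi\,Y,-\sin\psi\,Y):Y\in\mathcal L_t\cap\mathcal L_{t-1}^\perp\}
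\qquad(t\ge1).
\end{align*}
These spaces are mutually orthogonal. Call the restriction of $\bar\G$ to
$\mathcal H_t$ \emph{answer $t$}. Answer $0$ determines $\A^*(y)$. Answers
$0,\dots,t$ determine $\G$ and $\G'$ on $\mathcal L_t$, and thus the replies to
the first $t$ queries.

Condition on $a$, $z_\perp$, $G_1,\dots,G_{k-1}$ and the seed, which are jointly
independent of $(S,v)$. Except with probability $e^{-\Omega(m)}$, we have
$\|z_\perp\|^2\le2m$ and $\|z'\|^2\ge m/2$. Then $\sin^2\psi\le4/N\le\rho$.
Given $(S,v)$, the operator $\bar\G$ is standard Gaussian conditioned on
$\bar\G\Theta=z_\perp$. Let $\PP_0$ be the law of the answers when $\bar\G$ is
standard Gaussian without this condition, and let $\E_0$ be its expectation.

\emph{Step 2: likelihood ratios.}
Let $\Pi_t$ project onto $\mathcal H_0\oplus\dots\oplus\mathcal H_t$, with
$\Pi_{-1}=0$. As long as $\rho_t=\|\Pi_t\Theta\|^2<1$, put
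\[
r_t=\frac{z_\perp-\bar\G\Pi_t\Theta}{\sqrt{1-\rho_t}},\qquad
b_t=\frac{(\Pi_t-\Pi_{t-1})\Theta}{\sqrt{1-\rho_{t-1}}}.
\]
The answers before $t$ determine $\mathcal H_t$. Given these answers, $\bar\G$
is standard Gaussian on the kernel of $\Pi_{t-1}$ under $\PP_0$. Under the true
law it is in addition conditioned to map the unit vector
$(I-\Pi_{t-1})\Theta/\sqrt{1-\rho_{t-1}}$ to $r_{t-1}$. Let $\varphi_\sigma$ be
the density of $\mathcal N(0,\sigma I_n)$. By Bayes' formula, the likelihood
ratios of answer $t$ and of answers $0,\dots,t$ are
\begin{equation}\label{eq:LR}
\lambda_t=\frac{\varphi_{1-\|b_t\|^2}(r_{t-1}-\bar\G b_t)}{\varphi_1(r_{t-1})},
\qquad
\Lambda_t=\prod_{j=0}^t\lambda_j
=\frac{e^{(\|z_\perp\|^2-\|r_t\|^2)/2}}{(1-\rho_t)^{n/2}}.
\end{equation}
Let $\mathcal G_t$ be the event that
\begin{enumerate}
\item[(a)] $\|P_{\mathcal V_t}v\|^2\le\rho$,
\item[(b)] $\|P_{\mathcal U_t}e_i\|^2\le1/(ms)$ for all $i\in S$,
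\item[(c)] $\|r_j\|^2\le5m$ for $-1\le j<t$.
\end{enumerate}
These events decrease, and $\mathcal G_0$ holds. For given $(S,v)$, the event
$\mathcal G_t$ is determined by the answers before $t$. On $\mathcal G_t$ we
have $\|P_{\mathcal U_t}u\|^2\le1/m$ by Cauchy--Schwarz, and hence
$\|b_t\|^2\le\rho_t\le2\rho+1/m\le1/2$.

\emph{Step 3: a second moment bound.}
Consider two supports $S,\tilde S$ with the same $v$, and mark the quantities
belonging to $\tilde S$ by a tilde. Put $\omega_t=\langle b_t,\tilde b_t\rangle$.
Under $\PP_0$, given the earlier answers, take the expectation of the product of
the numerators of $\lambda_t$ and $\tilde\lambda_t$. The result is the density
at $(r,\tilde r)=(r_{t-1},\tilde r_{t-1})$ of two standard Gaussian vectors with
cross covariance $\omega_tI$. Thus the conditional expectation of
$\lambda_t\tilde\lambda_t$ equals
\[
(1-\omega_t^2)^{-n/2}
\exp\Bigl(\frac{2\omega_t\langle r,\tilde r\rangle
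-\omega_t^2(\|r\|^2+\|\tilde r\|^2)}{2(1-\omega_t^2)}\Bigr).
\]
The exponent is at most $|\omega_t|(\|r\|^2+\|\tilde r\|^2)/2$. On
$\mathcal G_t\cap\tilde{\mathcal G}_t$ we have $|\omega_t|\le1/2$, so the whole
expression is at most $e^{6m|\omega_t|}$. By induction,
\begin{equation}\label{eq:super}
\E_0\Bigl[\Lambda_t\tilde\Lambda_t\one_{\mathcal G_t\cap\tilde{\mathcal G}_t}\,
e^{-6m\sum_{j\le t}|\omega_j|}\Bigr]\le1 .
\end{equation}

On the same event,
$|\omega_j|\le2|\langle(\Pi_j-\Pi_{j-1})\Theta,\tilde\Theta\rangle|$ for
$j\le t$. We bound these inner products case by case.
\begin{itemize}
\item For $j=0$ it equals
$\sin^2\psi\,\langle u,\tilde u\rangle\le\rho\langle u,\tilde u\rangle$.
\item If query $j$ adds a unit vector $w\perp\mathcal V_{j-1}$, the new matrices
are $xw^\top$ with $x\perp\mathcal U_j$. The modulus is at most
$\langle v,w\rangle^2(\langle u,\tilde u\rangle+1/m)$. By (a), these terms sum
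to at most $\rho(\langle u,\tilde u\rangle+1/m)$.
\item If query $j$ adds a unit vector $x\perp\mathcal U_{j-1}$, the new matrices
are $xw^\top$ with $w\perp\mathcal V_j$. The modulus is at most
$|\langle u,x\rangle\langle\tilde u,x\rangle|$. These terms sum to at most
$1/m$.
\end{itemize}
Altogether $\sum_{j\le t}|\omega_j|\le4\rho\langle u,\tilde u\rangle+4/m$. Since
$\langle u,\tilde u\rangle\le2|S\cap\tilde S|/s$, inequality~\eqref{eq:super}
gives
\[
\E_0\bigl[\Lambda_t\tilde\Lambda_t\one_{\mathcal G_t\cap\tilde{\mathcal G}_t}\bigr]
\le e^{24}M^{|S\cap\tilde S|/10}.
\]
The blocks have size at least $M/(2s)$. For independent $S,\tilde S$ we
therefore have $\E M^{|S\cap\tilde S|/10}\le(1+2sM^{-9/10})^s\le e$. It follows
that, for every $v$ and every index $i$ in one of the blocks,
\begin{equation}\label{eq:second}
\E_0\bigl(\E_S[\Lambda_t\one_{\mathcal G_t}]\bigr)^2\le e^{25},\qquad
\E_0\bigl(\E_S[\Lambda_t\one_{\mathcal G_t}\mid i\in S]\bigr)^2\le e^{25}M^{1/10}.
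\end{equation}

\emph{Step 4: the first violation.}
For $t<\bar q$ we bound the probability that $\mathcal G_t$ holds but
$\mathcal G_{t+1}$ does not. The spaces $\mathcal U_{t+1}$ and
$\mathcal V_{t+1}$ are functions of the answers $0,\dots,t$. Under $\PP_0$ they
are independent of $(S,v)$.

The probability that $\mathcal G_t$ holds and (a) fails at $t+1$ is
\[
\E_v\E_0\bigl[\one\{\|P_{\mathcal V_{t+1}}v\|^2>\rho\}\,
\E_S[\Lambda_t\one_{\mathcal G_t}]\bigr]
\le\bigl(e^{25}\,2^{\bar q/2}e^{-\rho N/8}\bigr)^{1/2}.
\]
Here we used Cauchy--Schwarz, \eqref{eq:second}, and~\eqref{eq:sphere} with
parameter $N'/4$. As $\rho N\ge\bar q/(480c)$, the sum over $t<\bar q$ tends to
zero with $c$, uniformly in $\bar q$.

At most $\bar qms$ indices $i$ satisfy $\|P_{\mathcal U_{t+1}}e_i\|^2>1/(ms)$.
Under $\PP_0$, the element of $S$ in a given block is among them with
probability at most $2\bar qms^2/M$. Apply Cauchy--Schwarz with the second bound
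in~\eqref{eq:second}, and sum over the blocks and over $t$. Using $\bar q\le N$
and $\bar qm\le sN\log M$, the total contribution of (b) is at most
\[
Cs\bar q\,\bigl(\bar qms^2M^{-9/10}\bigr)^{1/2}
\le C\bigl(s^5N^3M^{-9/10}\log M\bigr)^{1/2}
\le C\bigl(M^{-1/15}\log M\bigr)^{1/2}.
\]

If $\mathcal G_t$ holds and $\|r_t\|^2>5m$, then~\eqref{eq:LR} gives
$\Lambda_t\le2^{m/2}e^{-3m/2}\le e^{-m}$. So (c) contributes at most
$\bar qe^{-m}\le N/M$.

For small $c$, these contributions and the errors from Step 1 add up to less
than $0.1$. On $\mathcal G_{\bar q}$ we have
$\|P_{\mathcal V_{\bar q}}v\|^2\le\rho$, as required.
\end{proof}

\section{Upper bounds for comparison}\label{sec:upper}

\subsection{IHT and RIHT}

Put $\W=\A^*\A-\mathbf I$. Each row of $\W(E)$ carries a large amount of noise,
but nearly the same amount, and only the differences affect $\mathbf H_s$. This
is the principle behind diagonal thresholding in sparse principal component
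analysis~\cite{JL,AW}. We need it uniformly in $E$.

\begin{lemma}\label{lem:uniform}
Let $m\ge Cd$, $\delta=C\sqrt{d/m}$ and $\eta=C(d+\sqrt{sNd})/m$. With
probability at least $1-Ce^{-d}$, all $E,E'\in\cM_{4k,4s}$ and all sets $J$ of
at most $s$ rows satisfy
\begin{align}
|\langle\W(E),E'\rangle_F|&\le\delta\|E\|_F\|E'\|_F,\label{eq:rip}\\
\Bigl|\|\W(E)_J\|_F^2-\frac{|J|N}m\|\A(E)\|^2\Bigr|&\le\eta\|E\|_F^2.\label{eq:flat}
\end{align}
\end{lemma}

\begin{proof}
Fix $J$ and any matrix $E$ of unit norm. The vector $\A(E)$ is independent of
the restriction of $\A$ to $E^\perp$. So we may write
\[
\W(E)=(\|\A(E)\|^2-1)E+m^{-1/2}\|\A(E)\|\,(\Gamma-\langle\Gamma,E\rangle_FE)
\]
with a standard Gaussian matrix $\Gamma$. Let $1\le t\le m$. With probability at
least $1-Ce^{-t}$, the quantities $\sqrt m\,(\|\A(E)\|^2-1)$,
$\langle\Gamma,E\rangle_F$ and $\|\Gamma_J\|_F-\sqrt{|J|N}$ are all
$O(\sqrt t)$. Then $\langle\W(E),E\rangle_F=O(\sqrt{t/m})$ and
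\[
\|\W(E)_J\|_F=\sqrt{|J|N/m}\,\|\A(E)\|+O(\sqrt{t/m}).
\]
Hence the quadratic form in~\eqref{eq:flat} is $O((t+\sqrt{sNt})/m)$ at $E$. By
polarization, the same bounds hold for the two associated bilinear forms at any
fixed pair of unit matrices.

The unit matrices of rank at most $4k$ on $4s$ given rows have a $1/8$-net of
size $e^{O(k(s+N))}$~\cite[Lemma~3.1]{CP}. With $t$ a large multiple of $d$, a
union bound covers all $J$ and all pairs of net points on all row sets. The
difference between a unit matrix and its net point is a sum of two elements of
$\cM_{4k,4s}$ of norm at most $1/8$. Thus the supremum of the modulus of either
bilinear form is at most its maximum on the nets plus half of that supremum.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $m_*=d+\sqrt{sNd}$ and $\alpha_\ell=1$. On the event of
Lemma~\ref{lem:uniform} the following holds for all $X^*\in\cM_{k,s}$.
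\begin{enumerate}
\item[(i)] If $m\ge Cm_*$, every step of IHT from a point in $\cM_{k,s}$ reduces
the error by at least one half.
\item[(ii)] If $X^*$ has rank $k$ and $m\ge C\kappa^2m_*$, the iterates of RIHT
satisfy $\|X_\ell-X^*\|_F\le2^{-\ell}\sigma_k(X^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $E=X_\ell-X^*$ and $Y=X_\ell-Z_\ell=X^*-\W(E)$. Let $S^*$ be a set of
$s$ rows containing the support of $X^*$, and let $\hat S$ be the set selected
by $\mathbf H_s$. The sets $J=S^*\setminus\hat S$ and $J'=\hat S\setminus S^*$
have equal size, and $\|Y_J\|_F\le\|Y_{J'}\|_F=\|\W(E)_{J'}\|_F$. Expand the
square and apply~\eqref{eq:rip} and~\eqref{eq:flat}. The terms
$|J|N\|\A(E)\|^2/m$ cancel, leaving
\[
\|X_J^*\|_F^2\le2\delta\|E\|_F\|X_J^*\|_F+2\eta\|E\|_F^2 .
\]
Hence $\|X_J^*\|_F\le(2\delta+\sqrt{2\eta})\|E\|_F$.

Next, $X_{\ell+1}$ is at least as close to $Y_{\hat S}$ as $X^*_{\hat S}$ is.
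For $F=X_{\ell+1}-X^*_{\hat S}$ this means
$\|F\|_F^2\le-2\langle\W(E),F\rangle_F$, so $\|F\|_F\le2\delta\|E\|_F$.
Together,
\begin{equation}\label{eq:contract}
\|X_{\ell+1}-X^*\|_F\le(4\delta+\sqrt{2\eta})\|E\|_F\le C\sqrt{m_*/m}\,\|E\|_F .
\end{equation}

(ii) We adapt the local argument of Wei et al.~\cite{Wei}. Write
$\sigma=\sigma_k(X^*)$. By~\eqref{eq:contract}, applied at the point zero,
$\|X_1-X^*\|_F\le\sigma/12$. Suppose that $E=X_\ell-X^*$ has norm at most
$\sigma/12$. Then $X_\ell$ has rank $k$, and
$\|(\mathbf I-\mathbf P_\ell)E\|_F\le\|E\|_F^2/\sigma$
by~\cite[Lemma~4.1]{Wei}. The matrix to be truncated is
\[
Y=X^*+(\mathbf I-\mathbf P_\ell)E-\mathbf P_\ell\W(E).
\]
Let $J$ consist of the supports of $X_\ell$ and $X^*$ and the rows selected from
$Y$. Restriction to $J$ commutes with $\mathbf P_\ell$. Therefore
$(\mathbf P_\ell\W(E))_J\in\cM_{2k,3s}$ is an orthogonal projection of $\W(E)$,
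and has norm at most $\delta\|E\|_F$ by~\eqref{eq:rip}.

We have $X_{\ell+1}=(\mathbf T_k\circ\mathbf H_s)(Y_J)$.
By~\cite[Proposition~2.2]{EKPU}, the distance of this matrix from $Y_J$ is at
most $\sqrt2$ times the distance of $\cM_{k,s}$ from $Y_J$. For $\delta\le1/12$
we conclude that
\[
\|X_{\ell+1}-X^*\|_F\le(1+\sqrt2)\|Y_J-X^*\|_F
\le(1+\sqrt2)\bigl(\tfrac1{12}+\delta\bigr)\|E\|_F\le\tfrac12\|E\|_F .\qedhere
\]
\end{proof}

\begin{remark}
For fixed $k$ and $\log M\le N\le s\log M$ we have $m_*\asymp s\sqrt{N\log M}$.
Part (ii) then matches Theorem~\ref{thm:main} whenever $\kappa^4\le N/\log M$.
In particular, the factor $\kappa^2$ in (ii) is necessary in this range.

For a concrete comparison take $k=2$, $N=s$ and $M=s^b$ with fixed $b>2$. With
unit steps and $Cs^{3/2}\sqrt{\log M}$ measurements, IHT recovers every matrix
in $\cM_{2,s}$ at a linear rate. By Corollary~\ref{cor:riht}, RIHT with the same
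steps and the same initialization can stall for polynomially many iterations
even with $cs^2$ measurements.
\end{remark}

\subsection{Query methods}

\begin{proposition}\label{prop:queryupper}
Let $m\ge Cd$ and $T\ge1$. There is a query method with
$q\le CT(k+\log T+Nd/m)$ that has the following property on the event of
Lemma~\ref{lem:uniform}. For every $X^*\in\cM_{k,s}$, its error is at most
$2^{-T}\|X^*\|_F$ with probability at least $0.9$ over its seed.
\end{proposition}

\begin{proof}
Start at zero and perform $T$ rounds. Given $X\in\cM_{k,s}$, put $E=X^*-X$ and
use $k$ right queries to compute $r=y-\A(X)=\A(E)$. Let $\Pi$ project onto a
fresh, uniformly random subspace of $\R^N$ of dimension
\[
R=\min\{N,\lceil C(k+\log T+N\delta^2)\rceil\}.
\]
By the standard subspace embedding estimate, with probability at least
$1-1/(10T)$ we have $\|\Pi x\|^2\ge R\|x\|^2/(2N)$ on the row space of $E$,
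whose dimension is at most $2k$.

Use $R$ right queries to obtain $\A^*(r)\Pi$, and let $F$ be a best
approximation of it in $\cM_{2k,2s}$. Then $F=F\Pi$, and comparison with $E\Pi$
gives $\|F-E\Pi\|_F\le2\delta\|E\|_F$ by~\eqref{eq:rip}. If $P$ projects onto
the column space of $F$, then
\[
\|(I-P)E\|_F\le\sqrt{2N/R}\,\|(I-P)(E\Pi-F)\|_F\le\|E\|_F/8 .
\]
With $2k$ left queries, form $Y=X+P\A^*(r)$. We have $Y-X^*=P\W(E)-(I-P)E$ and
$P\W(E)\in\cM_{2k,2s}$. By~\eqref{eq:rip},
$\|Y-X^*\|_F\le(\delta+1/8)\|E\|_F\le\|E\|_F/4$. A best approximation of $Y$ in
$\cM_{k,s}$ therefore has error at most $\|E\|_F/2$.
\end{proof}

On the instances of Theorem~\ref{thm:query}, $T=O(\log N)$ rounds bring the
error below $\sigma_k(X^*)/2$. For fixed $k$, $N\le s\log M$ and
$Cd\le m\le sN\log M$, that theorem is thus sharp up to a factor
$O(\log N\log\log N)$. The method in Proposition~\ref{prop:queryupper} uses
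exact projections, so this statement concerns queries and not running time.

\end{document}
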